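\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
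\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\hSig}{\widehat{\bm{\Sigma}}}
\newcommand{\hS}{\widehat{\mathbf{S}}}
\newcommand{\hZ}{\widehat{\mathbf{Z}}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of the Limit Theorems for Reinforced\\ Stochastic Processes on Hierarchical Networks}
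\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the synchronization and central limit theorems of Yang, Jiang, Hu and Bai for the inclinations and empirical means $(\bZ_n,\bN_n)$ of reinforced agents on a hierarchical network. The hypotheses are theirs. The column-stochastic matrix $\bW$ is block upper triangular, its leading block is irreducible, and its other diagonal blocks have column sums below one. The step sizes satisfy $r_n\sim cn^{-\gamma}$ with $1/2<\gamma\le1$, and $r_n=c/n+O(n^{-2})$ if $\gamma=1$. For $\gamma=1$ the central limit theorems require the eigenvalues other than $1$ to have real part at most $1-(2c)^{-1}$. We replace each step of the recursion by a matrix exponential before iterating. In every regime the fluctuation then becomes a single series of martingale differences with explicit deterministic weights, and one elementary estimate of characteristic functions gives its stable limit. No estimates for products of Jordan blocks are needed, and no central limit theorem is quoted. The covariances come out in closed form. They agree with the original formulas when $\bW$ is diagonalizable and correct them in the non-diagonalizable case.

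\medskip
\noindent\textit{MSC subject classifications.} Primary 60F05, 60F15, 60K35; secondary 62L20.

\noindent\textit{Keywords.} Interacting urns, hierarchical network, synchronization, stable convergence.
\end{abstract}

\section{Introduction}

In many social and biological systems, agents who start from different states come to behave alike. This is called \emph{synchronization}. One mechanism that produces it is \emph{reinforcement}, by which an action becomes more likely each time it is taken. The P\'olya urn is the basic model of one reinforced agent. For urns coupled through a mean field, synchronization was proved in \cite{DLM} and the fluctuations were described in \cite{CDM}.

The paper \cite{ACG17} replaced the mean field by a weighted directed graph on $N$ agents, with a nonnegative matrix $\bW=[w_{hj}]$ whose columns sum to one. Start from a possibly random $\bZ_0\in[0,1]^N$ and let $\cF_n=\sigma(\bZ_0,\bX_1,\dots,\bX_n)$. Given $\cF_n$, the agents choose independent actions $X_{n+1,j}\in\{0,1\}$ with
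\begin{equation}
\PP(X_{n+1,j}=1\mid\cF_n)=\sum_{h=1}^N w_{hj}Z_{nh}.
\end{equation}
Their inclinations and empirical means are
\begin{equation}
\bZ_{n+1}=(1-r_n)\bZ_n+r_n\bX_{n+1},\qquad \bN_n=\frac1n\sum_{k=1}^n\bX_k,
\end{equation}
where the step sizes $r_n\in[0,1)$ are deterministic and $r_n\sim cn^{-\gamma}$. For irreducible and diagonalizable $\bW$, synchronization and central limit theorems (CLTs) were obtained for $\bZ_n$ in \cite{ACG17} and for $(\bZ_n,\bN_n)$ in \cite{ACG19}. The first-order theory without diagonalizability was developed in \cite{ACG24}.

Later, Yang, Jiang, Hu and Bai \cite{YJHB} divided the agents into groups $\cG_1,\dots,\cG_S$, where no group influences an earlier one:
\begin{equation}\label{eq:W}
\bW=\begin{pmatrix}
\bW_{11}&\cdots&\bW_{1S}\\
&\ddots&\vdots\\
\zero&&\bW_{SS}
\end{pmatrix}.
\end{equation}
Their main result is synchronization together with a joint CLT in three regimes, with no assumption of diagonalizability. The proof expands products of Jordan blocks entry by entry and rests on nine technical lemmas and a supplement. It also imports a CLT for a martingale tail from \cite{ACG17}, a CLT for empirical means from \cite{ACG19}, and a lemma from \cite{BCPR} that joins two stable limits.

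The shortest alternative we know for $\gamma=1$ would apply the stochastic approximation theorems of Zhang \cite{Zhang} to the part of the process that tends to zero. Those theorems allow Jordan blocks, and their proofs use asymptotics of matrix products and the CLT for martingale arrays. They concern convergence to an isolated equilibrium. Since the limit here is random, the tail CLT and the joining lemma would still be needed.

The purpose of this paper is to give a direct proof, under the assumptions of \cite{YJHB} recalled in Section~\ref{sec:not}, that uses none of these results. The main points are as follows.

a) \emph{Exponentials in place of products.} The process is bounded, so replacing a step $\bI-h\bM$ by $e^{-h\bM}$ costs a deterministic $O(h^2)$. Exponentials compose exactly, whatever the Jordan form of $\bM$. For $\gamma=1$, a single sum controls all errors in both the subcritical and the critical regime.

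b) \emph{One series for past and future.} The noise before time $n$ and the noise after time $n$, which determines the random limit, are kept in one series. Lemma~\ref{lem:clt}, proved by a telescoping sum, then gives every CLT in the paper.

c) \emph{Closed covariance formulas.} Three matrix identities replace the entrywise formulas and seven auxiliary functions of \cite[Theorem~3.6]{YJHB}. For non-diagonalizable $\bW$, some covariances printed in \cite{YJHB} are incorrect, as Appendix~\ref{app:jordan} shows. We prove the theorems with the same hypotheses, rates and mode of convergence, and with the corrected covariances.

The ingredients have precedents, and our contribution is their arrangement. The splitting of $\bZ_n$ into a martingale and a vanishing part is from \cite{ACG17}, as is the use of a conditional CLT to exclude atoms. The identity \eqref{eq:Nid} and the idea of a joint recursion for $\gamma=1$ are from \cite{ACG19}. Comparing a recursion with its flow is the ODE method of stochastic approximation \cite{KC}. Covariances written as integrals of matrix exponentials, and the constant in the critical case, appear for urns in \cite{Janson} and for stochastic approximation in \cite{Zhang}. Lemma~\ref{lem:clt} is a simple case of martingale central limit theory \cite{HH}, proved by Lindeberg's replacement method; see \cite{PU} for sums with deterministic weights. An array containing both a martingale tail and past increments is also used for interacting elephant walks in \cite{Eleph}.

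Section~\ref{sec:not} fixes the notation and assumptions, and Section~\ref{sec:main} states the results. Section~\ref{sec:frame} sets up the proofs and Section~\ref{sec:detail} carries them out. Appendix~\ref{app:tech} contains one lemma on Riemann sums. Appendix~\ref{app:jordan}, which the proofs do not use, compares our covariances with those of \cite{YJHB}.

\section{Notation and Assumptions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\one$ for a vector of ones of the appropriate length. The constants $C$, and those implicit in $O(\cdot)$, are deterministic and do not depend on the time indices.

\begin{assumption}\label{as1}
For some $c>0$ and $\gamma\in(1/2,1]$ we have $n^\gamma r_n\to c$. If $\gamma=1$, then also $nr_n-c=O(n^{-1})$.
\end{assumption}

\begin{assumption}\label{as2}
The nonnegative matrix $\bW$ has the form \eqref{eq:W} and its columns sum to one. The block $\bW_{11}$ is irreducible. For $h\ge2$, every column sum of $\bW_{hh}$ is less than one.
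\end{assumption}

By the Perron--Frobenius theorem, $1$ is an algebraically simple eigenvalue of $\bW_{11}$ with a positive eigenvector. The other diagonal blocks have spectral radius less than one. Hence $1$ is an algebraically simple eigenvalue of $\bW$, and the vector $\bpi$ with $\bW\bpi=\bpi$ and $\bpi^\top\one=1$ is positive on $\cG_1$ and zero elsewhere.

Let $\tau$ be the largest real part of an eigenvalue $\lambda\ne1$ of $\bW$, with $\tau=-\infty$ if $N=1$. Since $|\lambda|\le1$, we have $\tau<1$. For $N\ge2$, let $\rho$ be the largest order of a Jordan block whose eigenvalue has real part $\tau$. Let $\bPi_\lambda$ be the spectral projection of $\bW^\top$ at $\lambda$, and put
\[
\bA=\bI-\bW^\top,\qquad \bPi=\bPi_1=\one\bpi^\top,\qquad \bK=\bI-\bPi.
\]
The projection $\bK$ commutes with $\bA$, and on its range the eigenvalues of $\bA$ have real part at least $1-\tau$. So $\bA+\bPi$ is invertible and, for a fixed $\delta\in(0,1-\tau)$,
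\begin{equation}\label{eq:decay}
\|e^{-u\bA}\bK\|\le Ce^{-\delta u},\qquad u\ge0.
\end{equation}
For $0\le\kappa<2(1-\tau)$ we may therefore define
\begin{equation}\label{eq:Lambda}
\bLam(\kappa)=c\int_0^\infty e^{\kappa u}\,e^{-u\bA}\bK\bK^\top e^{-u\bA^\top}\,du.
\end{equation}

For a random variable $V\ge0$ and a deterministic matrix $\bSig$, the statement that $\bY_n\to\cN(\zero,V\bSig)$ \emph{stably} means that
\[
\E\big[Ue^{\ii\bx^\top\bY_n}\big]\to\E\big[Ue^{-V\bx^\top\bSig\bx/2}\big]
\]
for every real vector $\bx$ and every bounded random variable $U$. By L\'evy's continuity theorem this is equivalent to the usual definition. It is preserved by linear maps and by adding terms that tend to zero in probability.

\section{Main Results}\label{sec:main}

Theorems~\ref{th:sync} and~\ref{th:limit} correspond to results 3.1--3.4 of \cite{YJHB}, and Theorems~\ref{th:slow}--\ref{th:pair} to Theorems 3.5--3.8 there.

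\subsection{Almost Sure Convergence}

\begin{theorem}[Synchronization]\label{th:sync}
Under Assumptions~\ref{as1} and~\ref{as2}, there is a random variable $Z_\infty\in[0,1]$ such that $\bZ_n\to Z_\infty\one$ and $\bN_n\to Z_\infty\one$ almost surely.
\end{theorem}

The limit is governed by the vector $\bZ_n^{(1)}$ of inclinations in the leading group $\cG_1$.

\begin{theorem}\label{th:limit}
Under Assumptions~\ref{as1} and~\ref{as2}, the following hold.

{\rm(a)} The law of $Z_\infty$ depends only on $\bW_{11}$, $(r_n)_n$ and the law of $\bZ_0^{(1)}$, and $\E Z_\infty=\bpi^\top\E\bZ_0$.

{\rm(b)} If $\PP(\bZ_0^{(1)}=\zero)+\PP(\bZ_0^{(1)}=\one)<1$, then $\PP(0<Z_\infty<1)>0$.

{\rm(c)} The law of $Z_\infty$ has no atom in $(0,1)$.
\end{theorem}

\subsection{Central Limit Theorems}

Put
\[
\bth_n=\begin{pmatrix}\bZ_n\\ \bN_n\end{pmatrix},\qquad
V_\infty=Z_\infty(1-Z_\infty),\qquad
\widetilde\sigma_\gamma^2=\frac{c^2\|\bpi\|^2}{2\gamma-1},\qquad
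\widehat\sigma_\gamma^2=\frac{c^2\|\bpi\|^2}{3-2\gamma}.
\]

\begin{theorem}[Convergence rate for $1/2<\gamma<1$]\label{th:slow}
Under Assumptions~\ref{as1} and~\ref{as2} with $\gamma<1$,
\[
n^{\gamma-1/2}(\bth_n-Z_\infty\one)\to
\cN\left(\zero,V_\infty\begin{pmatrix}
\widetilde\sigma_\gamma^2\one\one^\top&\widetilde\sigma_\gamma^2\one\one^\top\\[2pt]
\widetilde\sigma_\gamma^2\one\one^\top&(\widetilde\sigma_\gamma^2+\widehat\sigma_\gamma^2)\one\one^\top
\end{pmatrix}\right)\quad\text{stably}.
\]
\end{theorem}

For $\gamma=1$ the rate depends on $\tau$. As in \cite{YJHB}, we treat the subcritical case $\tau<1-(2c)^{-1}$ and the critical case $\tau=1-(2c)^{-1}$.

\begin{theorem}[Convergence rate for $\gamma=1$, subcritical case]\label{th:sub}
Under Assumptions~\ref{as1} and~\ref{as2} with $\gamma=1$ and $\tau<1-(2c)^{-1}$,
\[
\sqrt n\,(\bth_n-Z_\infty\one)\to\cN\big(\zero,V_\infty(\widetilde\sigma_1^2\one\one^\top+\hSig)\big)\quad\text{stably},\qquad
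\hSig=\begin{pmatrix}\hSig_{ZZ}&\hSig_{ZN}\\ \hSig_{ZN}^\top&\hSig_{NN}\end{pmatrix},
\]
where
\begin{align}
\hSig_{ZZ}&=\bLam(1/c),\label{eq:ZZ}\\
\hSig_{ZN}&=(\bA+\bPi)^{-1}\big[c^{-1}\hSig_{ZZ}\bW+\bK(\bI-c\bPi)^\top\big],\label{eq:ZN}\\
\hSig_{NN}&=\bW^\top\hSig_{ZN}+\hSig_{ZN}^\top\bW+(\bI-c\bPi)(\bI-c\bPi)^\top.\label{eq:NN}
\end{align}
\end{theorem}

\begin{theorem}[Convergence rate for $\gamma=1$, critical case]\label{th:crit}
Under Assumptions~\ref{as1} and~\ref{as2} with $\gamma=1$ and $\tau=1-(2c)^{-1}$,
\[
\frac{\sqrt n}{(\log n)^{\rho-1/2}}(\bth_n-Z_\infty\one)\to\cN\big(\zero,V_\infty\hSig^*\big)\quad\text{stably}.
\]
Here, with the sum taken over the distinct eigenvalues of $\bW$ with real part $\tau$,
\begin{equation}\label{eq:crit}
\hSig^*=\frac{c^{2\rho}}{(2\rho-1)((\rho-1)!)^2}\sum_{\re\lambda=\tau}\bF_\lambda\overline{\bF}_\lambda^\top,\qquad
\bF_\lambda=\begin{pmatrix}\bI\\[2pt] \frac{\lambda}{c(1-\bar\lambda)}\bI\end{pmatrix}(\bW^\top-\lambda\bI)^{\rho-1}\bPi_\lambda.
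\end{equation}
\end{theorem}

The last result concerns two agents $i\ne j$. Let $\mathbf d=\mathbf e_i-\mathbf e_j$ be the difference of the corresponding unit vectors, and let $\mathbf R$ be the $2\times2N$ matrix $\operatorname{diag}(\mathbf d^\top,\mathbf d^\top)$. Thus $\mathbf R\bth_n=(Z_{ni}-Z_{nj},\,N_{ni}-N_{nj})^\top$.

\begin{theorem}[Synchronization rate]\label{th:pair}
Under Assumptions~\ref{as1} and~\ref{as2}, the following limits hold stably.

{\rm(a)} If $\gamma<1$, then $n^{\gamma/2}(Z_{ni}-Z_{nj})\to\cN(0,V_\infty\mathbf d^\top\bLam(0)\mathbf d)$.

{\rm(b)} If $\gamma=1$ and $\tau<1-(2c)^{-1}$, then $\sqrt n\,\mathbf R\bth_n\to\cN(\zero,V_\infty\mathbf R\hSig\mathbf R^\top)$.

{\rm(c)} If $\gamma=1$ and $\tau=1-(2c)^{-1}$, then $\sqrt n(\log n)^{1/2-\rho}\,\mathbf R\bth_n\to\cN(\zero,V_\infty\mathbf R\hSig^*\mathbf R^\top)$.
\end{theorem}

\begin{remark}
The proofs use $\re\lambda<1$ for the eigenvalues $\lambda\neq1$, and never $|\lambda|<1$. They therefore cover a periodic leading block $\bW_{11}$.
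\end{remark}

\section{Proofs of Main Results}

\subsection{Proof Framework}\label{sec:frame}

Put $h_k=r_{k-1}$ and $t_n=h_1+\dots+h_n$, with $t_0=0$. Then $t_n\to\infty$ and $\sum_kh_k^2<\infty$. The vectors $\bxi_k=\bX_k-\bW^\top\bZ_{k-1}$ are martingale differences with $\|\bxi_k\|\le\sqrt N$, and
\begin{equation}\label{eq:rec}
\bZ_k=(\bI-h_k\bA)\bZ_{k-1}+h_k\bxi_k.
\end{equation}
Write $\bZ_n=\tZ_n\one+\hZ_n$, where $\tZ_n=\bpi^\top\bZ_n$ and $\hZ_n=\bK\bZ_n$. Since $\bpi^\top\bA=\zero$, the sequence $\tZ_n$ is a martingale in $[0,1]$ with increments $h_k\bpi^\top\bxi_k$. We define $Z_\infty$ as its almost sure limit, so that
\begin{equation}\label{eq:tail}
\tZ_n-Z_\infty=-\sum_{k>n}h_k\bpi^\top\bxi_k.
\end{equation}

We use two tools. The first is variation of constants. If $\mathbf y_k=e^{-(s_k-s_{k-1})\bM}\mathbf y_{k-1}+\mathbf f_k$ for $k>m$, where $\bM$ is any square matrix and the $s_k$ are real, then by induction
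\begin{equation}\label{eq:voc}
\mathbf y_n=e^{-(s_n-s_m)\bM}\mathbf y_m+\sum_{k=m+1}^ne^{-(s_n-s_k)\bM}\mathbf f_k.
\end{equation}
The second turns a limit of deterministic sums into a stable CLT.

\begin{lemma}\label{lem:clt}
Let $\bC_{n,k}$ be deterministic real $d\times N$ matrices with $\sum_{k\ge1}\|\bC_{n,k}\|^2<\infty$ for each $n$. Suppose that, as $n\to\infty$,
\[
\sup_{k\ge1}\|\bC_{n,k}\|\to0\qquad\text{and}\qquad\sum_{k\ge1}\bC_{n,k}\bC_{n,k}^\top\to\bSig.
\]
Then, under Assumptions~\ref{as1} and~\ref{as2}, $\sum_{k\ge1}\bC_{n,k}\bxi_k\to\cN(\zero,V_\infty\bSig)$ stably.
\end{lemma}

We first prove synchronization, then the lemma. After that it only remains to read off the weights $\bC_{n,k}$ in each regime.

\subsection{Detailed Proof}\label{sec:detail}

\begin{proof}[Proof of Theorem~\ref{th:sync}]
The martingale $\sum_{k\le n}h_k\bxi_k$ is bounded in $L^2$, so $\bm\zeta_n=\sum_{k>n}h_k\bxi_k\to\zero$ almost surely. By \eqref{eq:rec}, the almost surely bounded sequence $\bY_n=\bZ_n+\bm\zeta_n$ satisfies
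\[
\bY_k=(\bI-h_k\bA)\bY_{k-1}+h_k\bA\bm\zeta_{k-1}=e^{-h_k\bA}\bY_{k-1}+h_k\mathbf f_k,
\]
where $\mathbf f_k\to\zero$ almost surely. By \eqref{eq:voc} and \eqref{eq:decay},
\[
\|\bK\bY_n\|\le Ce^{-\delta t_n}\Big(\|\bY_0\|+\sum_{k=1}^nh_ke^{\delta t_k}\|\mathbf f_k\|\Big).
\]
This tends to zero by the Stolz--Ces\`aro theorem, because $e^{\delta t_k}-e^{\delta t_{k-1}}\sim\delta h_ke^{\delta t_k}$. Hence $\hZ_n\to\zero$ and $\bZ_n\to Z_\infty\one$. Finally,
\[
\bN_n=\frac1n\sum_{k=1}^n\bW^\top\bZ_{k-1}+\frac1n\sum_{k=1}^n\bxi_k.
\]
The first average tends to $Z_\infty\one$. The second tends to zero by Kronecker's lemma, since $\sum_k\bxi_k/k$ converges almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
By conditional independence, $\bm\Gamma_k=\E[\bxi_k\bxi_k^\top\mid\cF_{k-1}]$ is diagonal, with entries $p(1-p)$ for $p$ running over the coordinates of $\bW^\top\bZ_{k-1}$. Put $V_m=\tZ_m(1-\tZ_m)$. Theorem~\ref{th:sync} and bounded convergence give
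\[
\varepsilon_m:=\sup_{k>m}\E\|\bm\Gamma_k-V_m\bI\|\to0.
\]

Let $\ba_k\in\mathbb R^N$ be deterministic, with $\eta=\sup_k\|\ba_k\|\le1$ and $v_k=\sum_{j>k}\|\ba_j\|^2<\infty$. Fix $m$, and for $k\ge m$ set
\[
L_k=\exp\Big(\ii\sum_{j=m+1}^k\ba_j^\top\bxi_j-\tfrac12V_mv_k\Big).
\]
The increment $L_k-L_{k-1}$ equals $e^{\ii\ba_k^\top\bxi_k}-e^{-V_m\|\ba_k\|^2/2}$ times an $\cF_{k-1}$-measurable factor of modulus at most one. Expanding both exponentials gives
\[
\big|\E[L_k-L_{k-1}\mid\cF_{k-1}]\big|\le\|\ba_k\|^2\big(\|\bm\Gamma_k-V_m\bI\|+C\eta\big).
\]
Summing over $k>m$ and using bounded convergence, we obtain
\begin{equation}\label{eq:cf}
\E\,\Big|\E\Big[\exp\Big(\ii\sum_{k>m}\ba_k^\top\bxi_k\Big)\Bigm|\cF_m\Big]-e^{-V_mv_m/2}\Big|\le v_m(\varepsilon_m+C\eta).
\end{equation}

Now take $\ba_k=\bC_{n,k}^\top\bx$, so that $\eta=\eta_n\to0$, and let $T_n=\sum_{k\ge1}\ba_k^\top\bxi_k$. Choose $m_n\to\infty$ with $m_n\eta_n\to0$. The first $m_n$ terms of $T_n$ add up to $O(m_n\eta_n)$, and $v_{m_n}\to\bx^\top\bSig\bx$. So \eqref{eq:cf} yields
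\[
\E[e^{\ii T_n}\mid\cF_{m_n}]\to e^{-V_\infty\bx^\top\bSig\bx/2}\quad\text{in }L^1.
\]
Let $U$ be bounded. As $T_n$ and $V_\infty$ are measurable for $\cF_\infty=\sigma(\bigcup_n\cF_n)$, we may assume that $U$ is too. Then $\E[U\mid\cF_{m_n}]\to U$ in $L^1$, and therefore
\[
\E[Ue^{\ii T_n}]=\E\big[\E[U\mid\cF_{m_n}]\,\E[e^{\ii T_n}\mid\cF_{m_n}]\big]+o(1)\to\E\big[Ue^{-V_\infty\bx^\top\bSig\bx/2}\big].\qedhere
\]
\end{proof}

We now turn to the regime $\gamma<1$.

\begin{proof}[Proof of Theorems~\ref{th:slow} and~\ref{th:pair}(a)]
Since $\bZ_k$ is bounded, \eqref{eq:rec} reads $\bZ_k=e^{-h_k\bA}\bZ_{k-1}+h_k\bxi_k+O(h_k^2)$. By \eqref{eq:voc} and \eqref{eq:decay},
\[
\hZ_n=\sum_{k=1}^nh_ke^{-(t_n-t_k)\bA}\bK\bxi_k+O\Big(e^{-\delta t_n}+\sum_{k=1}^nh_k^2e^{-\delta(t_n-t_k)}\Big).
\]
Take $\bC_{n,k}=n^{\gamma/2}h_ke^{-(t_n-t_k)\bA}\bK$ for $k\le n$, and $\bC_{n,k}=\zero$ for $k>n$. Lemma~\ref{lem:riemann} shows that the remainder above is $O(n^{-\gamma})$, that $\|\bC_{n,k}\|\le Cn^{-\gamma/2}$, and that $\sum_k\bC_{n,k}\bC_{n,k}^\top\to\bLam(0)$. By Lemma~\ref{lem:clt} and the orthogonality of martingale differences,
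\begin{equation}\label{eq:hatZ}
n^{\gamma/2}\hZ_n\to\cN(\zero,V_\infty\bLam(0))\quad\text{stably},\qquad\E\|\hZ_n\|^2=O(n^{-\gamma}).
\end{equation}
This proves Theorem~\ref{th:pair}(a), since $Z_{ni}-Z_{nj}=\mathbf d^\top\hZ_n$.

Next, $\bX_k=\bxi_k+\bW^\top\hZ_{k-1}+\tZ_{k-1}\one$ and $\tZ_n-\tZ_{k-1}=\sum_{j=k}^nh_j\bpi^\top\bxi_j$. Averaging over $k\le n$ gives
\begin{equation}\label{eq:Nid}
\bN_n-\tZ_n\one=\frac1n\sum_{k=1}^n\big(\bxi_k+\bW^\top\hZ_{k-1}\big)-\sum_{k=1}^n\frac kn\,h_k\bPi\bxi_k.
\end{equation}
By \eqref{eq:hatZ}, both $\hZ_n$ and the first term on the right have $L^2$ norm $O(n^{-\gamma/2})=o(n^{1/2-\gamma})$. Together with \eqref{eq:tail}, this shows that $n^{\gamma-1/2}(\bth_n-Z_\infty\one)$ equals
\[
-n^{\gamma-1/2}\sum_{k\le n}\frac kn\,h_k\begin{pmatrix}\zero\\ \bPi\end{pmatrix}\bxi_k
-n^{\gamma-1/2}\sum_{k>n}h_k\begin{pmatrix}\bPi\\ \bPi\end{pmatrix}\bxi_k
\]
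up to a term that tends to zero in $L^2$. All weights in this series are $O(n^{-1/2})$. Moreover $\bPi\bPi^\top=\|\bpi\|^2\one\one^\top$, and
\[
n^{2\gamma-3}\sum_{k\le n}k^2h_k^2\to\frac{c^2}{3-2\gamma},\qquad n^{2\gamma-1}\sum_{k>n}h_k^2\to\frac{c^2}{2\gamma-1}.
\]
Lemma~\ref{lem:clt} now gives Theorem~\ref{th:slow}.
\end{proof}

For $\gamma=1$, the two cases differ only in the evaluation of one integral.

\begin{proof}[Proof of Theorems~\ref{th:sub}, \ref{th:crit} and~\ref{th:pair}(b),(c)]
Let $n\ge2$. Put $b_n=1$ in the subcritical case and $b_n=(\log n)^{\rho-1/2}$ in the critical case. Define
\[
\bH=\begin{pmatrix}c\bA&\zero\\-\bW^\top&\bI\end{pmatrix},\qquad
\bB=\begin{pmatrix}c\bI\\ \bI\end{pmatrix},\qquad
\bD=\begin{pmatrix}\bK&\zero\\-\bPi&\bI\end{pmatrix},
\]
and
\[
\bPhi(u)=e^{u/2}e^{-u\bH}\bD,\qquad \bG(u)=\bPhi(u)\bB\bB^\top\bPhi(u)^\top.
\]

\emph{Step 1: the size of $\bPhi$.}
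The eigenvalue $0$ of $\bH$ is simple, with right eigenvector $\one$ and left eigenvector $(\bpi^\top,\zero)$. Its spectral projection is thus $\bI-\bD$. The other eigenvalues are $1$ and the numbers $c(1-\lambda)$, where $\lambda\ne1$ is an eigenvalue of $\bW$. Writing $\bD_\mu$ for the spectral projection of $\bH$ at $\mu$, we have the finite expansion
\begin{equation}\label{eq:spec}
\bPhi(u)=\sum_{\mu\ne0}e^{(1/2-\mu)u}\sum_{j\ge0}\frac{u^j}{j!}(\mu\bI-\bH)^j\bD_\mu.
\end{equation}
In the subcritical case every $\mu\neq0$ has $\re\mu>1/2$, so $\bPhi$ decays exponentially. In the critical case every $\mu\ne0$ has $\re\mu\ge1/2$. If $f$ is the minimal polynomial of $c\bA$, block multiplication gives $(\bH-\bI)f(\bH)=\zero$. Hence
\begin{equation}\label{eq:nil}
(\mu\bI-\bH)^\rho\bD_\mu=\zero\qquad\text{when }\re\mu=1/2,
\end{equation}
and $\|\bPhi(u)\|\le C(1+u)^{\rho-1}$ for $u\ge0$. In both cases the numbers $\varphi_{n,k}=b_n^{-1}\|\bPhi(\log(n/k))\|$, $1\le k\le n$, are bounded and tend to zero for fixed $k$. By dominated convergence,
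\[
\Delta_n:=\sum_{k=1}^nk^{-3/2}\varphi_{n,k}\to0.
\]

\emph{Step 2: reduction to an integral.}
We have $h_k=c/k+O(k^{-2})$ and $\bN_k-\bN_{k-1}=(\bW^\top\bZ_{k-1}-\bN_{k-1}+\bxi_k)/k$. As $\bth_k$ and $\bxi_k$ are bounded, for $k\ge2$,
\begin{align*}
\bth_k&=(\bI-k^{-1}\bH)\bth_{k-1}+k^{-1}\bB\bxi_k+O(k^{-2})\\
&=e^{-(\log k-\log(k-1))\bH}\bth_{k-1}+k^{-1}\bB\bxi_k+O(k^{-2}).
\end{align*}
Apply \eqref{eq:voc} with $s_k=\log k$ and $m=1$, write $\bth_1=\bB\bxi_1+O(1)$, and multiply by $\sqrt n\,\bD$. Since $\bD\bth_n=\bth_n-\tZ_n\one$, the result is
\[
\sqrt n\,(\bth_n-\tZ_n\one)=\sum_{k=1}^n\bPhi\big(\log\tfrac nk\big)\big(k^{-1/2}\bB\bxi_k+O(k^{-3/2})\big).
\]
Adding the tail \eqref{eq:tail}, we get
\[
\frac{\sqrt n}{b_n}(\bth_n-Z_\infty\one)=\sum_{k\ge1}\bC_{n,k}\bxi_k+O(\Delta_n),\qquad
\bC_{n,k}=\frac1{b_n}\begin{cases}k^{-1/2}\bPhi(\log\frac nk)\bB,&k\le n,\\[2pt] -\sqrt n\,h_k\one\bpi^\top,&k>n.\end{cases}
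\]
The weights tend to zero uniformly, because $\|\bC_{n,k}\|^3\le Ck^{-3/2}\varphi_{n,k}^3\le C\Delta_n$ for $k\le n$ and $\|\bC_{n,k}\|\le Cn^{-1/2}$ for $k>n$.

For $k\le x\le k+1$ we have $\bPhi(\log\frac nx)=\bPhi(\log\frac nk)(\bI+O(1/k))$, and so
\[
\frac1{b_n^2}\int_k^{k+1}\bG\big(\log\tfrac nx\big)\frac{dx}x=\bC_{n,k}\bC_{n,k}^\top+O(k^{-2}\varphi_{n,k}^2),\qquad 1\le k<n.
\]
These errors add up to $O(\Delta_n)$. The term $k=n$ is $O(1/n)$, and $n\sum_{k>n}h_k^2\to c^2$. Therefore
\begin{equation}\label{eq:gram}
\sum_{k\ge1}\bC_{n,k}\bC_{n,k}^\top=\frac1{b_n^2}\Big(\int_0^{\log n}\bG(u)\,du+\widetilde\sigma_1^2\one\one^\top\Big)+o(1).
\end{equation}
By Lemma~\ref{lem:clt}, it remains to find the limit of the right-hand side.

\emph{Step 3: the subcritical case.}
The limit is $\hSig+\widetilde\sigma_1^2\one\one^\top$ with $\hSig=\int_0^\infty\bG(u)\,du$. The upper block of $\bPhi(u)\bB$ is $ce^{u/2}e^{-cu\bA}\bK$. This gives \eqref{eq:ZZ}, and also $\bPi\hSig_{ZN}=\zero$. Integrating $\bG'=\bG-\bH\bG-\bG\bH^\top$ over $(0,\infty)$ yields
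\[
\bH\hSig+\hSig\bH^\top-\hSig=(\bD\bB)(\bD\bB)^\top,\qquad \bD\bB=\begin{pmatrix}c\bK\\ \bI-c\bPi\end{pmatrix}.
\]
The upper right block of this equation is $c\bA\hSig_{ZN}-\hSig_{ZZ}\bW=c\bK(\bI-c\bPi)^\top$, which gives \eqref{eq:ZN}. The lower right block is \eqref{eq:NN}.

\emph{Step 4: the critical case.}
Let $\re\lambda=\tau$ and $\mu=c(1-\lambda)$, so that $\re\mu=1/2$. We claim that
\[
(\mu\bI-\bH)^{\rho-1}\bD_\mu\bB=c^\rho\bF_\lambda.
\]
Since $\bH$ is block lower triangular, the upper block row of $\bD_\mu$ is $(\bPi_\lambda,\zero)$. As $\mu\bI-c\bA=c(\bW^\top-\lambda\bI)$, the upper blocks of the two sides agree. By \eqref{eq:nil}, each column of the left side lies in the kernel of $\bH-\mu\bI$. Its upper half $\mathbf z$ and lower half $\mathbf y$ thus satisfy $(1-\mu)\mathbf y=\bW^\top\mathbf z=\lambda\mathbf z$. Since $1-\mu=\bar\mu=c(1-\bar\lambda)$, the claim follows.

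Now \eqref{eq:spec} gives, as $u\to\infty$,
\[
\bPhi(u)\bB=\frac{c^\rho u^{\rho-1}}{(\rho-1)!}\sum_{\re\lambda=\tau}e^{\ii cu\im\lambda}\bF_\lambda+o(u^{\rho-1}).
\]
This matrix is real, so $\bG(u)$ is its product with its conjugate transpose. For real $\omega$, the quantity
\[
\ell^{1-2\rho}\int_0^\ell u^{2\rho-2}e^{\ii\omega u}\,du=\int_0^1x^{2\rho-2}e^{\ii\omega\ell x}\,dx
\]
equals $1/(2\rho-1)$ if $\omega=0$, and otherwise tends to zero as $\ell\to\infty$. Taking $\ell=\log n$, we see that the cross terms between distinct eigenvalues vanish, and \eqref{eq:gram} tends to $\hSig^*$.

Finally, parts (b) and (c) of Theorem~\ref{th:pair} follow by applying $\mathbf R$, since $\mathbf R\one=\zero$.
\end{proof}

We end with the properties of the limit, which were not used above.

\begin{proof}[Proof of Theorem~\ref{th:limit}]
(a) By \eqref{eq:W}, the process $(\bZ_n^{(1)})_n$ is itself the model with matrix $\bW_{11}$. The bounded martingale $\tZ_n$ is the average of $\bZ_n^{(1)}$ weighted by the Perron vector of $\bW_{11}$. Both claims follow.

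(b) The variable $\bpi^\top\bX_k\in[0,1]$ has conditional mean $\tZ_{k-1}$, so its conditional variance is at most $V_{k-1}$. Hence
\[
\E[V_k\mid\cF_{k-1}]=V_{k-1}-h_k^2\operatorname{Var}(\bpi^\top\bX_k\mid\cF_{k-1})\ge(1-h_k^2)V_{k-1}.
\]
The hypothesis gives $\E V_0>0$, and so $\E V_\infty\ge\E V_0\prod_k(1-h_k^2)>0$.

(c) Let $z\in(0,1)$. Apply \eqref{eq:cf} with $m=n$, taking $\ba_k=n^{\gamma-1/2}h_k\bpi$ for $k>n$ and $\ba_k=\zero$ otherwise. Since $\tZ_n-z$ is $\cF_n$-measurable, \eqref{eq:tail} gives
\[
\big|\E\big[e^{\ii n^{\gamma-1/2}(Z_\infty-z)}\bigm|\cF_n\big]\big|\to e^{-V_\infty\widetilde\sigma_\gamma^2/2}\quad\text{in }L^1.
\]
The left side is at least $2\PP(Z_\infty=z\mid\cF_n)-1$, which tends to $1$ almost surely on $\{Z_\infty=z\}$. On that event the right side is less than $1$. So the event is null.
\end{proof}

\appendix

\section{A Technical Result}\label{app:tech}

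\begin{lemma}\label{lem:riemann}
Let Assumption~\ref{as1} hold with $\gamma<1$, and let $\delta>0$. Then $e^{-\delta t_n}=O(n^{-2})$, and $n^\gamma h_k\le Ce^{\delta(t_n-t_k)/2}$ for $1\le k\le n$. If $g$ is a continuous scalar or matrix function on $[0,\infty)$ with $\|g(u)\|\le Ce^{-\delta u}$, then
\begin{equation}\label{eq:riemann}
n^\gamma\sum_{k=1}^nh_k^2\,g(t_n-t_k)\to c\int_0^\infty g(u)\,du.
\end{equation}
\end{lemma}

\begin{proof}
Since $(j-1)h_j\to\infty$, there are numbers $\beta_k\to0$ such that, for all large $k$ and all $n\ge k$,
\begin{equation}\label{eq:clock}
\log\frac nk\le\sum_{j=k+1}^n\frac1{j-1}\le\beta_k(t_n-t_k).
\end{equation}
Choose $k_0$ so that this holds with $\beta_k\le\delta/2$ for $k\ge k_0$. Then $n/k\le k_0e^{\delta(t_n-t_k)/2}$ for all $1\le k\le n$. The first bound follows by taking $k=1$, and the second from $n^\gamma h_k\le C(n/k)^\gamma$.

The left side of \eqref{eq:riemann} is the integral of the step function that equals $n^\gamma h_kg(t_n-t_k)$ on $[t_n-t_k,t_n-t_{k-1})$ and vanishes on $[t_n,\infty)$. By the second bound and $h_k<1$, this function is dominated by $Ce^{-\delta u/2}$. Fix $u$, and let $k=k(n)$ index the interval containing $u$. Then $k\to\infty$ and $t_n-t_k\to u$, so $n/k\to1$ by \eqref{eq:clock}. Thus the step function tends to $cg(u)$, and dominated convergence applies.
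\end{proof}

\section{The Covariances in Jordan Coordinates}\label{app:jordan}

Following \cite{YJHB}, write $\bW=\bq_1\bp_1^\top+\bQ\bJ\bP^\top$, where $\bJ$ consists of the Jordan blocks for the eigenvalues other than $1$. Here $\bp_1=N^{-1/2}\one$ and $\bq_1=N^{1/2}\bpi$, while $\bP=(\bp_2,\dots,\bp_N)$ and $\bQ=(\bq_2,\dots,\bq_N)$ satisfy $\bP^\top\bQ=\bI$ and $\bP\bQ^\top=\bK$. Since $\|\bpi\|^2=\|\bq_1\|^2/N$, Theorem~\ref{th:slow} is exactly \cite[Theorem~3.5]{YJHB}.

We have $e^{-u\bA}\bK=\bP e^{-u(\bI-\bJ^\top)}\bQ^\top$. Suppose that index $i$ has position $i'$ in a block of $\bJ$ with eigenvalue $\lambda$, and that index $j$ has position $j'$ in a block with eigenvalue $\lambda'$. For $0\le t<i'$, the $(i,i-t)$ entry of $e^{-u(\bI-\bJ^\top)}$ is $e^{-u(1-\lambda)}u^t/t!$. Integrating in \eqref{eq:Lambda} gives $\bLam(\kappa)=\bP\bS(\kappa)\bP^\top$, where
\begin{equation}\label{eq:entries}
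[\bS(\kappa)]_{i,j}=\sum_{t=0}^{i'-1}\sum_{s=0}^{j'-1}\frac{(t+s)!}{t!\,s!}\,
\frac{c\,\bq_{i-t+1}^\top\bq_{j-s+1}}{(2-\kappa-\lambda-\lambda')^{t+s+1}}.
\end{equation}
Put $\hS_{ZZ}=\bS(1/c)$, $\mathbf U=(\bp_1,\bP)$ and $\bQ_c=((1-c)\bq_1,\bQ)$. Then \eqref{eq:ZN} and \eqref{eq:NN} become $\hSig_{ZN}=\bP\hS_{ZN}\mathbf U^\top$ and $\hSig_{NN}=\mathbf U\hS_{NN}\mathbf U^\top$, with
\begin{align*}
\hS_{ZN}&=(\bI-\bJ^\top)^{-1}\big[(\zero,\;c^{-1}\hS_{ZZ}\bJ)+\bQ^\top\bQ_c\big],\\
\hS_{NN}&=(\zero,\;\hS_{ZN}^\top\bJ)+(\zero,\;\hS_{ZN}^\top\bJ)^\top+\bQ_c^\top\bQ_c,
\end{align*}
where $\zero$ is a single column. For diagonal $\bJ$ these are the formulas of \cite[Theorem~3.6]{YJHB} and \cite[Theorem~3.4]{ACG19}.

In the critical case, $(\bW^\top-\lambda\bI)^{\rho-1}\bPi_\lambda=\sum_i\bp_{i+1}\bq_{i-\rho+2}^\top$, where $i$ runs over the last indices of the blocks of order $\rho$ with eigenvalue $\lambda$. So \eqref{eq:crit} is the covariance of \cite[Theorem~3.7]{YJHB} divided by $((\rho-1)!)^2$.

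Our formulas differ from the printed ones in two ways. First, the factors $1/(t!\,s!)$ in \eqref{eq:entries} and $1/((\rho-1)!)^2$ in \eqref{eq:crit} are absent from \cite{YJHB}. They matter for blocks of order at least three, and the second one is present in \cite[Theorem~2.1]{Zhang}. Second, the printed subcritical formula for $\hS_{ZN}$ can fail already for a block of order two. The next example shows both effects.

\begin{example}
Take the cascade of \cite[Example~1]{YJHB}, with $w_{11}=1$ and with $w_{j-1,j}=\alpha$, $w_{jj}=1-\alpha$ for $j\ge2$. Then $\bJ$ is a single block of order $N-1$ with eigenvalue $1-\alpha$. Let $r_n=1/(n+1)$ for $n\ge1$ and $\bZ_0=\frac12\one$. Thus $c=\gamma=1$, and $\PP(V_\infty>0)>0$ by Theorem~\ref{th:limit}(b).

(i) The case $N=4$, $\alpha=1/2$ is critical with $\rho=3$, and $(\bW^\top-\frac12\bI)^2\bPi_{1/2}=\frac14\mathbf e_4(\mathbf e_2-\mathbf e_1)^\top$. The limiting variance for $Z_{n4}$ in Theorem~\ref{th:crit} is $V_\infty/160$. The formula in \cite[Theorem~3.7]{YJHB} gives $V_\infty/40$.

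(ii) The case $N=3$, $\alpha=3/4$ is subcritical. With these step sizes $n(\bZ_n-\bN_n)$ is constant in $n$, so any valid formula must give $\hSig_{ZN}=\hSig_{ZZ}$. In particular it must give
\[
[\hS_{ZN}]_{1,3}=[\hS_{ZZ}]_{1,2}=2\,\bq_2^\top\bq_3+4\,\bq_2^\top\bq_2,
\]
as ours does. The formula in \cite[Theorem~3.6]{YJHB} gives the same value for $[\hS_{ZZ}]_{1,2}$, but $[\hS_{ZN}]_{1,3}=2\,\bq_2^\top\bq_3+\frac{44}9\,\bq_2^\top\bq_2$. The two differ, because $\bq_2$ is a nonzero multiple of $\mathbf e_2-\mathbf e_1$.
\end{example}

\end{document}
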